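# A short proof of the limiting risk ratios of James-Stein estimators with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,\sigma^2I_p)$, let $S^2\sim\sigma^2\chi^2_n$ be independent of $X$, and consider the estimation of $\theta$ under quadratic loss. Benmansour and Hamdaoui showed that if $\|\theta\|^2/(p\sigma^2)\to c\in(0,\infty)$ as $p\to\infty$, then the risk of the James-Stein estimator divided by that of $X$ tends to $(c+\frac{2}{n+2})/(1+c)$ for fixed $n$, and to $c/(1+c)$ if also $n\to\infty$. We prove this from the triangle inequality and elementary moments of normal and central chi-square variables. The proof includes $c=0$ and gives, for $p\ge4$, an error bound uniform in $n$, $\theta$ and $\sigma$. It also applies to the positive-part estimator. For that estimator it confirms the limit $c/(1+c)$ when $n,p\to\infty$, and it corrects the limit stated by those authors for fixed $n$: the true value is strictly smaller.

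## 1. Introduction

Shrinkage estimation of a Gaussian mean goes back to C. Stein [10] and to W. James and C. Stein [7]. When the variance is unknown, one observes independent variables

$$X\sim N_p(\theta,\sigma^2I_p),\qquad S^2\sim\sigma^2\chi_n^2,\qquad n\ge1 .$$

An estimator $\delta$ has risk $R(\theta,\delta)=E\|\delta-\theta\|^2$, and the maximum likelihood estimator $X$ has risk $p\sigma^2$. For $p\ge3$, the James-Stein estimator and its positive part (A. J. Baranchik [1]) are

$$\delta_{JS}=\left(1-\frac{(p-2)S^2}{(n+2)\|X\|^2}\right)X,\qquad 
\delta_{JS}^+=\left(1-\frac{(p-2)S^2}{(n+2)\|X\|^2}\right)^{+}X,$$

where $a^+=\max(a,0)$. Throughout, we write

$$\rho(\delta)=\frac{R(\theta,\delta)}{R(\theta,X)},\qquad t=\frac{\|\theta\|^2}{p\sigma^2}.$$

For known variance, G. Casella and J. T. Hwang [5] proved that the two corresponding ratios tend to $c/(1+c)$ when $p\to\infty$ and $t\to c$. Li Sun [11] treated a one-way layout with unknown variance. In the model above, the main theorem of D. Benmansour and A. Hamdaoui [2, Theorem 3.1] says that, for fixed $n$ and $t\to c>0$, the ratio $\rho(\delta_{JS})$ tends to

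$$\ell_n(c)=1-\frac{n}{(n+2)(1+c)}=\frac{c+\frac{2}{n+2}}{1+c}.$$

Their proof follows the method of [5] and has two parts. The first is the exact formula for the risk of $\delta_{JS}$, which is quoted; deriving it takes Stein's integration by parts for a singular vector field, or a computation with Poisson mixtures. The second is a pair of asymptotically matching bounds on $E\|X\|^{-2}$. These come from the Poisson representation of the noncentral chi-square law, a recurrence in its degrees of freedom, and Jensen's inequality. For $\delta_{JS}^+$, the argument of [2] also uses a second risk identity, Baranchik's domination theorem, and estimates of three truncated integrals.

The proof below needs none of these. We replace $(p-2)\sigma^2/\|X\|^2$ by the constant $1/(1+t)$ and leave $S^2$ random. The shrinkage factor is then independent of $X$, so the risk is a variance plus a squared bias. The replacement moves the estimator by a mean-square amount of order $\sigma^2$ at most, which is negligible against $p\sigma^2$. This single upper estimate bounds the risk from both sides, for both estimators.

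The underlying picture is classical. Replacing $\|X\|^2$ by a typical value is Stein's heuristic [10]. L. D. Brown and L. H. Zhao [4] develop it using the splitting of $X$ along and orthogonally to $\theta$, which we also use. The comparison with a linear rule is the empirical Bayes viewpoint of B. Efron and C. Morris [6]. For known variance, related high-dimensional analyses are given by R. Beran [3], by A. McCormack and P. Hoff [8], and by K. P. Srinath and R. Venkataramanan [9], who use concentration and uniform integrability. Our contribution is the direct mean-square estimate of Lemma 2.2 and its application with $S^2$ kept random. It requires neither tail bounds nor uniform integrability.

Section 2 contains two short computations. Section 3 proves the main theorem. Section 4 treats the positive part and corrects [2, Proposition 4.4]. Section 5 illustrates the correction for $n=2$.

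## 2. Preliminary

Dividing $X$, $\theta$ and $S$ by $\sigma$ changes neither $t$ nor the ratios of risks. We therefore take $\sigma=1$ from now on, so that $\|\theta\|^2=pt$.

We use the standard moments

$$E\chi_k^2=k,\qquad E\big[(\chi_k^2)^2\big]=k(k+2),\qquad E\big[1/\chi_k^2\big]=\frac1{k-2}\quad(k\ge3),$$

and $\operatorname{Var}(Y^2)=2+4\mu^2$ for $Y\sim N(\mu,1)$. In particular, $W=S^2/(n+2)$ satisfies

$$EW=EW^2=\frac{n}{n+2}<1,\qquad E(1-W)^2=\frac2{n+2}.\tag{1}$$

**Lemma 2.1.** *Let $V$ be a square-integrable real random variable independent of $X$, and put $d_V=\left(1-\frac{V}{1+t}\right)X$. Then*

$$\frac1p\,E\|d_V-\theta\|^2=\frac{t+E(1-V)^2}{1+t}.$$

**Proof.** For a constant $a$, adding the variance and the squared bias gives

$$\frac1p\,E\|(1-a)X-\theta\|^2=(1-a)^2+ta^2=1-2a+(1+t)a^2 .$$

Condition on $V$ and take $a=V/(1+t)$. $\square$

The vector $d_V$ depends on the unknown parameters and serves only for comparison.

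**Lemma 2.2.** *Let $p\ge4$ and $\Delta=\left(\frac{1}{1+t}-\frac{p-2}{\|X\|^2}\right)X$. Then*

$$\frac1p\,E\|\Delta\|^2\le\frac{2}{p-3}.$$

**Proof.** After a rotation taking $\theta$ to the first axis, $\|X\|^2=Y^2+Q$, where $Y\sim N(\sqrt{pt},1)$ and $Q\sim\chi^2_{p-1}$ are independent. Put $A=Y^2-1-(p-2)t$ and $B=Q-(p-3)$. Then

$$(1+t)^2\|\Delta\|^2=\frac{\big(\|X\|^2-(p-2)(1+t)\big)^2}{\|X\|^2}\le\frac{(A+B)^2}{Q}.$$

The variable $A$ is independent of $Q$, with mean $2t$ and variance $2+4pt$. Since $E(1/Q)=1/(p-3)$, we have

$$E(B/Q)=0,\qquad E(B^2/Q)=EB-(p-3)E(B/Q)=2 .$$

The cross term therefore vanishes, and

$$(1+t)^2E\|\Delta\|^2\le\frac{2+4pt+4t^2}{p-3}+2\le\frac{2p+4pt+2pt^2}{p-3}=\frac{2p(1+t)^2}{p-3}.\qquad\square$$

## 3. Bounds and limit of the risk ratio for the James-Stein estimator

**Theorem 3.1.** *For all $p\ge4$, $n\ge1$, $\theta\in\mathbb R^p$ and $\sigma>0$,*

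$$\left|\sqrt{\rho(\delta_{JS})}-\sqrt{\ell_n(t)}\right|\le\sqrt{\frac{2}{p-3}}.\tag{2}$$

*In particular, if $n$ is fixed and $t\to c\in[0,\infty)$ as $p\to\infty$, then*

$$\lim_{p\to\infty}\frac{R(\theta,\delta_{JS})}{R(\theta,X)}=\frac{c+\frac2{n+2}}{1+c}.$$

**Proof.** By Lemma 2.1 and (1), $\frac1pE\|d_W-\theta\|^2=\ell_n(t)$. Moreover $\delta_{JS}-d_W=W\Delta$, and $W$ is independent of $\Delta$. Hence, by (1) and Lemma 2.2,

$$\frac1p\,E\|\delta_{JS}-d_W\|^2=EW^2\cdot\frac1p\,E\|\Delta\|^2\le\frac2{p-3}.\tag{3}$$

The triangle inequality for the norm $\big(\frac1pE\|\cdot\|^2\big)^{1/2}$ gives (2). The limit follows because $\ell_n$ is continuous. $\square$

We also recover [2, Corollary 3.2].

**Corollary 3.2.** *If $n,p\to\infty$, at any relative rate, and $t\to c\in[0,\infty)$, then $\rho(\delta_{JS})\to c/(1+c)$.*

**Proof.** The right side of (2) does not depend on $n$, and $\ell_n(t)\to c/(1+c)$. $\square$

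**Remark 3.3.** As a bound uniform in $n$ and $\theta$, (2) is nearly optimal. At $\theta=0$, expanding the square gives $R(0,\delta_{JS})=p-(p-2)\frac{n}{n+2}$, so the left side of (2) tends to $\sqrt{2/p}$ as $n\to\infty$. For fixed $n$ and large $p$, the bounds that [2] derives from the exact risk formula are narrower, of width $O(1/p)$. That precision is not needed for the limit, and we do not reprove it.

## 4. Bounds and limit of the risk ratio for the positive-part James-Stein estimator

For $t\ge0$ and $W\sim\chi_n^2/(n+2)$, define

$$\ell_n^+(t)=\frac{t+E\big[\min(W-1,\,t)^2\big]}{1+t}.$$

We have $0\le\min(W-1,t)^2\le(W-1)^2$. The second inequality is strict on the event $\{W>1+t\}$, which has positive probability. Thus $\ell_n^+$ is continuous by dominated convergence, and

$$\frac{t}{1+t}\le\ell_n^+(t)<\ell_n(t).\tag{4}$$

**Theorem 4.1.** *For all $p\ge4$, $n\ge1$, $\theta\in\mathbb R^p$ and $\sigma>0$,*

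$$\left|\sqrt{\rho(\delta_{JS}^+)}-\sqrt{\ell_n^+(t)}\right|\le\sqrt{\frac{2}{p-3}}.\tag{5}$$

*In particular, if $n$ is fixed and $t\to c\in[0,\infty)$ as $p\to\infty$, then*

$$\lim_{p\to\infty}\frac{R(\theta,\delta_{JS}^+)}{R(\theta,X)}=\ell_n^+(c)<\frac{c+\frac2{n+2}}{1+c}.$$

**Proof.** Take $V=\min(W,1+t)$, so that $d_V=\big(1-\frac{W}{1+t}\big)^+X$. Lemma 2.1 gives $\frac1pE\|d_V-\theta\|^2=\ell_n^+(t)$. Since $|a^+-b^+|\le|a-b|$,

$$\|\delta_{JS}^+-d_V\|\le\|\delta_{JS}-d_W\|.$$

Now (3) and the triangle inequality give (5). The last assertion follows from the continuity of $\ell_n^+$ and from (4). $\square$

**Remark 4.2.** The abstract and Proposition 4.4 of [2] assert that $\rho(\delta_{JS}^+)$ and $\rho(\delta_{JS})$ have the same limit for fixed $n$. By Theorem 4.1, this is false for every $n\ge1$ and every finite $c>0$.

The proof in [2] observes that $P\big(W\ge u/(p-2)\big)\to1$ for each fixed $u$. It then takes this limit under an integral in $u$ against a noncentral chi-square law. That law itself depends on $p$, and under it $u/(p-2)$ tends to $1+c$ in probability. The integral therefore tends to $P(W\ge1+c)$, which is less than $1$.

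The same interchange occurs in the proof of [2, Theorem 4.5]. The statement of that theorem is nevertheless correct.

**Theorem 4.3.** *If $n,p\to\infty$, at any relative rate, and $t\to c\in[0,\infty)$, then $\rho(\delta_{JS}^+)\to c/(1+c)$.*

**Proof.** Both outer terms of (4) tend to $c/(1+c)$, so $\ell_n^+(t)$ does too. Apply (5). $\square$

## 5. Numerical illustration

For $n=2$ the two limits have closed forms. Here $W$ is exponential, with $P(W>w)=e^{-2w}$ and $EW=EW^2=\frac12$. By lack of memory, the law of $W-1$ given $W>1+c$ is that of $c+W$. Hence

$$\ell_2(c)-\ell_2^+(c)=e^{-2(1+c)}\,\frac{E(c+W)^2-c^2}{1+c}=e^{-2(1+c)}\,\frac{c+\frac12}{1+c},$$

that is, $\ell_2^+(c)=\big(1-e^{-2(1+c)}\big)\,\ell_2(c)$. To four decimals, the limits as $p\to\infty$ are as follows.

| $c$ | James-Stein, $\ell_2(c)$ | Positive part, $\ell_2^+(c)$ |
|---|---|---|
| 0 | 0.5000 | 0.4323 |
| 0.5 | 0.6667 | 0.6335 |
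| 1 | 0.7500 | 0.7363 |
| 2 | 0.8333 | 0.8313 |

## Conclusion

In the Gaussian model with an independent chi-square estimate of the variance, and for $p\ge4$, each of the two James-Stein estimators is within mean-square distance $2p\sigma^2/(p-3)$ of a rule whose shrinkage factor is independent of $X$. When $\|\theta\|^2/(p\sigma^2)\to c<\infty$, this fact gives the limit theorem of Benmansour and Hamdaoui for fixed $n$, and the common limit $c/(1+c)$ of both ratios when $n,p\to\infty$. It also explains why the two limits differ for fixed $n$: the variance estimate stays random as $p$ grows, so truncation at zero still occurs with positive probability in the limit.
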